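# Can the $\ell_2$-Boosting Path Be Computed Efficiently? Exponential Lower Bounds and an Intractable Implicit Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

As its learning rate tends to zero, $\ell_2$-boosting follows the forward stagewise path, which is commonly interpreted through the Lasso. Any single point of the Lasso path can be computed in polynomial time. We prove, without any complexity assumption, that this is false for boosting. Deciding whether a given feature has a nonzero coefficient is EXP-complete, both at a prescribed stopping level and in the interpolation limit. With $p$ features, the problem takes time $2^{\Theta(p)}$ up to polynomial factors, so the stagewise version of LARS is optimal up to the constant in the exponent. The path can have exponentially many linear pieces even when the design is nearly orthonormal.

Approximation is also hard. For decision stumps on Boolean features, with labels from a fixed set of five integers, it is PSPACE-hard to find the sign of the limiting prediction at a test point with normalized margin at least $1/3$. Hence no efficiently evaluable criterion, convex or not, describes the implicit bias even approximately, unless the polynomial hierarchy collapses. The proofs build an exponentially long clock from running maxima and use it to drive exact projections onto half-spaces.

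## 1 Introduction

Boosting with the squared loss repeatedly takes a small step along the feature most correlated with the residual (Friedman, 2001; Bühlmann and Yu, 2003). The procedure has no explicit penalty, but its coefficient profiles often resemble those of the Lasso. This resemblance is one of the standard examples of implicit regularization.

Efron et al. (2004) explained it by showing that both paths are computed by variants of least angle regression (LARS), and that they agree under a positive cone condition. They reported a cost of the same order as one least squares fit, while observing that the stagewise variant can take many more steps. Hastie et al. (2007) characterized the stagewise path by a differential equation and discussed the difficulty of finding a criterion that it optimizes at each point. To our knowledge, two issues have remained open: the worst-case cost of the stagewise path, and whether its points solve any tractable optimization problem.

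A lower bound has to overcome three obstacles.

- **A long path need not be a hard path.** The Lasso path can have exponentially many pieces (Mairal and Yu, 2012), yet convex programming reaches any one of its points directly.
- **The dynamics are contractive.** The residual follows the gradient flow of a convex function. Small differences between residuals are never amplified, which excludes the usual way of restoring a stored bit.
- **Interactions are symmetric.** Features act on each other through a Gram matrix, so a feature that reads a value also disturbs it.

These properties might suggest that the flow is too simple to carry out a computation. We therefore ask: ***is there an efficient way to find where boosting goes without following it there?***

The answer is no. Our contributions are the following.

- **Exponential length under nearly orthonormal designs.** For every fixed $\delta\in(0,1)$, there are designs with $\|X^\top X-I\|_{\rm op}\le\delta$ whose path has $2^{\Omega(\delta^2p)}$ pieces (Theorem 4.1).
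- **The exact complexity of variable selection.** Deciding whether a coefficient is nonzero is EXP-complete and takes time $2^{\Theta(p)}$, up to polynomial factors. The lower bound applies to every deterministic algorithm and needs no assumption (Theorem 5.2).
- **Hardness of approximation and prediction.** Computing the path to high precision is PSPACE-complete for nearly orthonormal designs (Theorem 6.1). For boosted stumps, even a prediction with constant margin is PSPACE-hard to determine (Theorem 6.2). This excludes approximate variational descriptions unless the polynomial hierarchy collapses (Corollary 6.3).

## 2 Related Work

### 2.1 Implicit Bias of Boosting

For separable classification with exponential-type losses, small-step boosting approaches the maximum $\ell_1$ margin (Rosset et al., 2004; Telgarsky, 2013), which is a linear program. The squared loss behaves differently. Boosting can depart from the Lasso and from minimum-norm interpolation (Hastie et al., 2007; Gunasekar et al., 2018; Vogt, 2018). For other models, Dauber et al. (2020) and Vardi and Shamir (2021) exclude broad classes of regularizers by counterexamples. Our obstruction is computational, so it also covers criteria tailored to the data.

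Freund et al. (2017) view boosting as subgradient descent on the largest residual correlation. We use the continuous-time subdifferential form and the identity for the decay of this correlation as given by Su, Li and Liu (2026), who derive a stopping rule from it.

### 2.2 Complexity of Regularization Paths

Rosset and Zhu (2007) conjectured that a broad family of piecewise linear paths has linear length on average. The worst case is exponential for the Lasso (Mairal and Yu, 2012) and for support vector machines (Gärtner et al., 2012). Random perturbation makes the Lasso path polynomial (Li and Singer, 2018; Sharma, 2026).

Another close precedent for Theorem 4.1 is the exponential lower bound for the gravitational method in linear programming (Morin et al., 2001), which also follows a point sliding along constraints. All of these results count steps. They do not bound the time that an arbitrary algorithm needs to find one point of a path.

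### 2.3 Computational Power of Iterative Methods

Predicting the trajectory is PSPACE-hard for certain simplex rules (Adler et al., 2014; Fearnley and Savani, 2015) and for online gradient descent (Chatziafratis et al., 2019). Gamarnik and Katz (2015) prove that stability is undecidable for Skorokhod problems with general reflection matrices. Our reflection matrix is symmetric and positive semidefinite, and our process always terminates.

We borrow three classical ideas: the running-maximum formula of Skorokhod (1961), the sweeping process of Moreau (1977), and the encoding of stacks by rational numbers of Siegelmann and Sontag (1995). We prove the versions that we need.

## 3 Preliminaries and Mathematical Setup

### 3.1 Notation and Input Model

An instance is a design $X\in\mathbb Q^{n\times p}$ with columns $x_j$ and a label vector $y\in\mathbb Q^n$, written in binary. For coefficients $\beta$, the residual is $r=y-X\beta$ and the correlation vector is $c=X^\top r$.

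We write $\lambda_0=\|X^\top y\|_\infty$. The smallest nonzero singular value of $X$ is $\sigma$, and $\Pi$ is the orthogonal projection onto its column space. Unmarked vector norms are Euclidean, $z_+=\max(z,0)$, and poly denotes a polynomial in the input length.

We use two standard facts from complexity theory.

- Deciding the truth of a quantified Boolean formula in 3-CNF is PSPACE-complete (Stockmeyer and Meyer, 1973).
- Some language is decidable in time $2^{O(k)}$, but not in time $O(2^k)$, on inputs of length $k$ (Hartmanis and Stearns, 1965).

### 3.2 Continuous-Time Boosting Dynamics

Forward stagewise regression with step $\eta$ adds $\eta\operatorname{sign}(c_j)$ to a coefficient $\beta_j$ for which $|c_j|$ is largest. Its small-step limit is the flow

$$\dot\beta(t)\in\partial\|\cdot\|_\infty\big(c(t)\big),\qquad \beta(0)=0. \tag{1}$$

While $c\neq0$, the velocity is a convex combination of the signed coordinates of largest correlation. We usually index the trajectory by the level $\lambda=\|c\|_\infty$, which corresponds to the Lasso parameter.

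**Definition 3.1 (Stagewise Path).** A *path* is a locally Lipschitz map $\lambda\mapsto\beta(\lambda)$ on $(0,\lambda_0]$ with $\beta(\lambda_0)=0$ and $\|c(\lambda)\|_\infty\le\lambda$, whose direction $d=-\beta'(\lambda)$ satisfies, almost everywhere,

$$d_j\ne0\quad\Longrightarrow\quad c_j=\lambda\operatorname{sign}(d_j).$$

From now on $\beta(0)$ denotes the limit as $\lambda\downarrow0$.

### 3.3 The Homotopy Algorithm and the Interpolation Limit

At level $\lambda$, let $\mathcal A=\{j:|c_j|=\lambda\}$ and $s_j=\operatorname{sign}(c_j)$. The stagewise version of LARS chooses a minimizer of

$$\tfrac12\|Xd\|^2-\sum_{j\in\mathcal A}s_jd_j\quad\text{subject to}\quad \operatorname{supp}(d)\subseteq\mathcal A,\quad s_jd_j\ge0. \tag{2}$$

It follows this direction until a new constraint $\pm c_j\le\lambda$ becomes tight, and then repeats.

**Proposition 3.2 (Basic Properties).**

1. A path exists. All paths have the same residual, and this also holds for paths defined only on $[\lambda_1,\lambda_0]$.
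2. Almost everywhere, $\|Xd\|^2=\|d\|_1\le\|\Pi r\|^2/\lambda^2\le p/\sigma^2$. In particular, $\beta(0)$ exists and $X\beta(0)=\Pi y$.
3. Every solution of (1), indexed by its level, is a path.
4. The homotopy algorithm produces a path in at most $(3^p-1)/2$ steps and in time $2^{O(p)}\,\mathrm{poly}$.

These facts are essentially known. Appendix A proves them without assuming general position. When the columns are dependent, the coefficients need not be unique. Our lower bounds hold for *every* path, so they do not depend on how ties are broken.

## 4 Exponential Path Length under Nearly Orthonormal Designs

For an orthonormal design, boosting is soft thresholding and the path has at most $p$ pieces. An arbitrarily small constant departure from orthonormality permits exponentially many.

**Theorem 4.1 (Exponentially Many Pieces).** Let $\delta\in(0,1)$, $m\ge1$ and $K=\lceil4/\delta^2\rceil$. There is a rational instance with
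$$p=(K+1)(2m+1),\qquad \|X^\top X-I\|_{\rm op}\le\delta,$$
whose unique path has at least $2^{m+1}$ linear pieces.

*Proof Sketch and Techniques.* A coefficient that is only selected with a positive sign grows just enough to keep its correlation below the level. It is therefore the running maximum of an affine function of time and the other coefficients.

We give the $j$-th such coefficient an amplitude $\varepsilon^j$. Its effect on earlier coefficients is then negligible, and the symmetric system behaves like a feed-forward circuit. Auxiliary features that are always active cancel the drift of the level. Two running maxima double the frequency of a triangle wave, so $2m+1$ of them produce $2^m$ oscillations. Appendix B gives the proof. ∎

## 5 Exact Complexity of Variable Selection

**Definition 5.1 (Selection Problem).** The input is an instance $(X,y)$, a rational level $\lambda\in[0,\lambda_0]$ and an index $j$. It is promised that either every path has $\beta_j(\lambda)\ne0$ or every path has $\beta_j(\lambda)=0$. The task is to decide which.

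**Theorem 5.2 (Selection Is EXP-Complete).** The selection problem is solvable in time $2^{O(p)}\,\mathrm{poly}$ and is EXP-hard under polynomial-time reductions. Moreover, for some constant $c_0>0$, no deterministic algorithm solves it in time $2^{c_0p}\,\mathrm{poly}$.

Both lower bounds hold when all columns have unit norm and $y$ lies in their span. They hold for the stopping level $\lambda=1$ and for the interpolation limit $\lambda=0$.

*Proof Sketch and Techniques.* Contraction prevents us from restoring a signal, so we let it decay. Projections onto half-spaces through the origin commute with positive scaling. A fixed cycle of them performs one step of a Turing machine, up to a common factor on all registers.

The tape is stored in exponentially many digits, so the projections must be exact, although the clock of Section 4 is only approximate. For each half-space $\nu^\top w\le0$ we impose two constraints,
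$$0\le s,\qquad \nu^\top w\le s,$$
and let the clock push $s$ down periodically. The first constraint stops $s$ at exactly zero. The second then moves $w$ to exactly its projection. Errors in the clock change when this happens but not the outcome.

Finally, we add a feature that is selected only if the machine accepts, and whose coefficient can never decrease. Appendix C gives the proof. ∎

**Remark 5.3 (Separation from Convex Regularization).** Rational linear and convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1979). Hence no such program, constructed from the data in polynomial time, always has the same support as boosting. This covers the Lasso and basis pursuit with arbitrary efficiently computed weights.

In the accepting instances the decisive coefficient can be doubly exponentially small. The next section shows that hardness persists when the differences are large.

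## 6 Hardness of Approximation and the Implicit Bias

### 6.1 High-Precision Approximation

**Theorem 6.1 (Approximation Is PSPACE-Complete).** Given an instance of full column rank, a level $\lambda$ and an integer $k$ in unary, one can compute $\beta(\lambda)$ to within $2^{-k}$ in polynomial space. For each fixed $\delta\in(0,1)$, this task is PSPACE-hard even when $\|X^\top X-I\|_{\rm op}\le\delta$.

*Proof Sketch and Techniques.* The discrete algorithm with an exponentially small step gives the upper bound. For the lower bound, the binary digits of time enumerate the assignments of a formula. Adding a staircase to the argument of a running maximum makes it forget earlier blocks of assignments. One running maximum then evaluates one quantifier. Appendix D gives the proof. ∎

### 6.2 Predictions of Boosted Stumps

On $\{\pm1\}^p$, the $\pm1$-valued decision stumps are the signed coordinates and the constants. Boosting over stumps is therefore the flow (1) with an added constant column. In the instances below that column is never selected.

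**Theorem 6.2 (Prediction Is PSPACE-Hard).** From a quantified Boolean formula one can construct, in polynomial time, a design $X\in\{\pm1\}^{n\times p}$ with centered columns, labels $y\in\{0,\pm1,\pm20\}^n$ and a test point $x\in\{\pm1\}^p$ with the following properties. Every path satisfies $X\beta(0)=y$, and

$$\frac{x^\top\beta(0)}{\|\beta(0)\|_1}\ge\frac13\ \text{ if the formula is true},\qquad \frac{x^\top\beta(0)}{\|\beta(0)\|_1}\le-\frac13\ \text{ if it is false}.$$

*Proof Sketch and Techniques.* The circuit of Theorem 6.1 needs exponentially small couplings. We generate them with auxiliary features that force each residual in a chain to be half of the previous one. Rescaling the last gate gives it most of the $\ell_1$ mass when the formula is true. Further features finish the interpolation so quickly that this mass cannot be removed. Appendix E gives the proof. ∎

A *criterion* is an integer-valued function $J(X,y,\beta)$ computable in polynomial time, minimized over rational vectors $\beta$ of a prescribed polynomial bit length. It may be nonconvex, depend on the data in any efficiently computable way, and encode constraints.

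**Corollary 6.3 (No Variational Description).** Suppose that, for some criterion and every instance, each minimizer lies within $\ell_1$ distance $\|\beta(0)\|_1/4$ of the limit $\beta(0)$ of some path. Then $\mathrm{PSPACE}=\mathrm{P}^{\mathrm{NP}}$.

*Proof.* Binary search with an NP oracle finds a minimizer. On the instances of Theorem 6.2, its prediction at $x$ differs from $x^\top\beta(0)$ by at most $\|\beta(0)\|_1/4$. Its sign therefore decides the formula. ∎

## 7 Conclusion and Discussion

### 7.1 Conclusion

The Lasso and $\ell_2$-boosting are computed by nearly identical homotopies, but their pointwise complexities differ exponentially. A Lasso solution is determined by optimality conditions at one level. A boosting solution depends on its whole history, and that history can carry out an exponential-time computation.

### 7.2 Discussion: Finite Learning Rates and Random Designs

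Our results concern the worst case in the small-step limit. For polynomially scaled and conditioned designs of full column rank, Appendix D.1 shows that an inverse-polynomial step gives inverse-polynomial accuracy. The high precision in Theorem 6.1 is therefore necessary. The same estimate shows that the iterates of the discrete algorithm are PSPACE-hard to predict when its step size and iteration count are written in binary.

We do not determine the length of the path under Gaussian or randomly perturbed designs. Our results also leave open whether a tractable criterion approximates boosting on such designs.

## Appendix A. Missing Proof of Proposition 3.2

**Uniqueness of the residual.** For two paths we have $c^\top d=\lambda\|d\|_1\ge\tilde c^\top d$, and symmetrically. Hence
$$\frac{\mathrm d}{\mathrm d\lambda}\,\tfrac12\|r-\tilde r\|^2=(c-\tilde c)^\top(d-\tilde d)\ge0.$$
The distance is zero at $\lambda_0$, so it is zero below $\lambda_0$.

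**Speed.** If $d_j\ne0$ at a point of differentiability, then $\operatorname{sign}(d_j)c_j-\lambda$ attains its maximum there. Its derivative vanishes, so $(X^\top Xd)_j=\operatorname{sign}(d_j)$. This gives $\|Xd\|^2=\|d\|_1$. Part 2 now follows from
$$\lambda\|d\|_1=r^\top Xd\le\|\Pi r\|\,\|Xd\|,\qquad \|\Pi r\|\le\sqrt p\,\lambda/\sigma.$$

**Time change.** Along (1), let $\rho=\|c\|_\infty$. While $\rho>0$, the same argument gives $\operatorname{sign}(\dot\beta_j)\dot c_j=\dot\rho$ whenever $\dot\beta_j\neq0$. Averaging with weights $|\dot\beta_j|$ yields
$$\dot\rho=-\|X\dot\beta\|^2\le-\rho^2/\|\Pi r\|^2\le-\sigma^2/p.$$
Thus $t\mapsto\rho$ is bi-Lipschitz, which proves part 3.

**The algorithm.** On the feasible set of (2), the objective equals $\frac12\|Xd\|^2-r^\top Xd/\lambda$. The problem is therefore a projection onto a finitely generated cone. It has a minimizer supported on linearly independent columns $S$, and then $d_S=(X_S^\top X_S)^{-1}s_S$.

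The optimality conditions are $s_j(X^\top Xd)_j\ge1$ on $\mathcal A$, with equality on the support. So the linear step satisfies Definition 3.1. At the next breakpoint the old direction remains feasible, but it violates the optimality condition of the newly tight constraint. The optimal value therefore strictly decreases.

That value depends only on $(\mathcal A,s)$ and is unchanged when $s$ is replaced by $-s$. There are thus at most $(3^p-1)/2$ steps, and a path exists.

Each direction can be found by enumerating supports. Each step applies to $(\lambda,c,\beta)$ a linear map whose coefficients have polynomial bit length. With a common denominator, the bit length of the state grows by an additive polynomial per step. The total time is $2^{O(p)}\,\mathrm{poly}$. ∎

## Appendix B. Missing Proof of Theorem 4.1

The lemmas of this appendix are also used in the later proofs.

### B.1 Cone Processes

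A *cone process* is specified by rational normals $\zeta_1,\dots,\zeta_q$, a drift $v$, and a starting point $u_0$ with $\zeta_j^\top u_0\le0$ for all $j$. A solution on $[0,T]$ consists of nondecreasing Lipschitz multipliers $\xi_j$, starting at zero, such that

$$u(t)=u_0+tv-\sum_j\xi_j(t)\zeta_j,\qquad \zeta_j^\top u\le0,\qquad \dot\xi_j\,\zeta_j^\top u=0\ \text{ a.e.} \tag{3}$$

We call $-\zeta_j^\top u$ the *slack* of constraint $j$. Multiplying $u_0$ and $v$ by $\kappa>0$ multiplies $u$ and $\xi$ by $\kappa$. Multiplying $\zeta_j$ by $\alpha>0$ divides $\xi_j$ by $\alpha$ and leaves $u$ unchanged.

**Lemma B.1.** There is a solution with $\|\dot u\|\le\|v\|$ and $\dot\xi_j\le2^{\rm poly}$.

*Proof.* Choose $\dot\xi\ge0$, supported on linearly independent tight normals, to minimize $\|v-\sum_j\dot\xi_j\zeta_j\|$. The optimality conditions give (3) until a new constraint becomes tight. The minimum then strictly decreases, as in Appendix A, so there are finitely many steps. The first bound follows because $\dot\xi=0$ is feasible, and the second follows from Cramer's rule. ∎

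**Lemma B.2 (Embedding).** For each $j$, take $K$ new coordinate vectors $e_{j1},\dots,e_{jK}$ and numbers $\pi_{jl}$ with $\sum_l\pi_{jl}=1-\zeta_j^\top v$. Consider the instance whose columns are all the $e_{jl}$ and
$$x_j=\zeta_j+\sum_l\pi_{jl}e_{jl},\qquad\text{with}\qquad y=u_0+(T+1)\Big(v+\sum_{j,l}e_{jl}\Big).$$
Suppose a solution of (3) has all slacks at most $1$ and satisfies $\pi_{jl}\dot\xi_j\le1$. Put $t=T+1-\lambda$. Then there is a path on $[1,T+1]$ that gives $x_j$ the coefficient $\xi_j(t)$ and has residual
$$r(\lambda)=u(t)+\lambda\Big(v+\sum_{j,l}e_{jl}\Big).$$

*Proof.* Give $e_{jl}$ the nondecreasing coefficient $t-\pi_{jl}\xi_j(t)$. The residual is then as stated. The correlation of $e_{jl}$ is $\lambda$, and that of $x_j$ is $\lambda+\zeta_j^\top u(t)\in[0,\lambda]$. Definition 3.1 follows from (3). ∎

### B.2 Circuits of Running Maxima

For a continuous function $f$, let
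$$R[f](t)=\max\Big(0,\ \max_{0\le s\le t}f(s)\Big).$$
The operator $R$ is 1-Lipschitz in the supremum norm.

We need an approximate form of Skorokhod's formula. Suppose $H$ is Lipschitz and nondecreasing, $H(0)=0$, $H\ge f$, and $H$ increases only when $H-f\le\eta$. Then

$$R[f]\le H\le R[f]+\eta. \tag{4}$$

The first inequality is immediate. For the second, suppose $H(t)>0$ and let $s$ be the first time at which $H$ reaches $H(t)$. By continuity, $H(s)\le f(s)+\eta$.

A *circuit* is a sequence of gates
$$G_j=R[f_j],\qquad f_j(t)=a_j+b_jt+\sum_{i<j}\theta_{ji}G_i(t),\qquad j=1,\dots,q,$$
with rational coefficients. Replacing each gate in turn by $G_j-G_j(0)$, we may assume $a_j\le0$.

Choose $A\ge2$ with $|a_j|+3|b_j|+\sum_i|\theta_{ji}|\le A$ for all $j$. In a space with orthonormal basis $e_{\rm t},e_{\rm c},e_1,\dots,e_q$, define

$$\begin{gathered}u_0=2e_{\rm t}+e_{\rm c},\qquad v=e_{\rm t},\\ \zeta_j=e_j-\sum_{i<j}\varepsilon^{j-i}\theta_{ji}e_i+\varepsilon^j\big(b_je_{\rm t}+(a_j-2b_j)e_{\rm c}\big).\end{gathered} \tag{5}$$

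Then $\|\zeta_j-e_j\|\le\varepsilon A$ and $\zeta_j^\top(u_0+tv)=\varepsilon^j(a_j+b_jt)$. The term $2e_{\rm t}$ in $u_0$ matters only in Appendix E.

**Lemma B.3 (Simulation).** Let $T\ge1$ and $0<\varepsilon\le(qT)^{-1}A^{-2q-8}$. Suppose $\xi$ satisfies (3) for the data (5), except that $\xi_j$ may increase whenever its slack is at most $\varepsilon^{q+2}$. Put $H_j=\varepsilon^{-j}\xi_j$. Then, on $[0,T]$,
$$|H_j-G_j|\le\varepsilon,\qquad \big|-\varepsilon^{-j}\zeta_j^\top u-(G_j-f_j)\big|\le\varepsilon.$$
For an exact solution, all slacks are at most $1$ and $\sum_j\dot\xi_j\le1/8$. If in addition $b_q=1$ and all $\theta_{qi}\le0$, then $\dot H_q\le1+\varepsilon$.

*Proof.* Write
$$\varepsilon^{i-j}\zeta_i^\top\zeta_j=\mathbf 1_{i=j}-\theta_{ji}\mathbf 1_{i<j}+E_{ji}.$$
For $i\le j$, expanding the inner product gives
$$E_{ji}=\sum_{l<i}\varepsilon^{2(i-l)}\theta_{il}\theta_{jl}+\varepsilon^{2i}\big[b_ib_j+(a_i-2b_i)(a_j-2b_j)\big].$$
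For $i>j$, symmetry gives $E_{ji}=\varepsilon^{2(i-j)}(E_{ij}-\theta_{ij})$. In both cases $|E_{ji}|\le\varepsilon^2A^2$.

The scaled slack is therefore
$$-\varepsilon^{-j}\zeta_j^\top u=H_j-F_j,\qquad F_j=a_j+b_jt+\sum_{i<j}\theta_{ji}H_i-\sum_iE_{ji}H_i.$$
By (4), $|H_j-R[F_j]|\le\varepsilon^2$.

Let $\Delta_j=\sup|H_j-G_j|$ and $\Delta=\max_j\Delta_j$. Since $G_j\le A^qT$,
$$\Delta_j\le A\max_{i<j}\Delta_i+\varepsilon^2+q\varepsilon^2A^2(A^qT+\Delta).$$
Iterating gives $\Delta\le A^q[\varepsilon^2+q\varepsilon^2A^2(A^qT+\Delta)]$. The coefficient of $\Delta$ on the right is below $1/2$, so
$$\Delta\le4qT\varepsilon^2A^{2q+2}\le\varepsilon A^{-4}.$$
Also $|F_j-f_j|\le A\Delta+2qT\varepsilon^2A^{q+2}\le\varepsilon/2$. This proves both approximations. The bound on the slacks follows from $G_j-f_j\le2A^qT$.

For an exact solution, $\dot H_j=\dot F_j$ almost everywhere on $\{\dot H_j>0\}$. Let $V$ be the largest Lipschitz constant of the $H_j$. The same iteration gives $V\le A^q(1+q\varepsilon^2A^2V)$, so $V\le2A^q$. Hence $\sum_j\dot\xi_j\le2q\varepsilon A^q\le1/8$.

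Under the final hypothesis, all terms $\theta_{qi}\dot H_i$ are nonpositive. Thus $\dot F_q\le1+q\varepsilon^2A^2V\le1+\varepsilon$. ∎

**Lemma B.4 (Nearly Orthonormal Realization).** Let $K=\lceil4/\delta^2\rceil$, and assume also that $\varepsilon\le\delta/(100qA)$. There is an instance with $p=(K+1)q$ and $\|X^\top X-I\|_{\rm op}\le\delta$ whose path gives $x_j$ the coefficient $\varepsilon^jH_j(T+1-\lambda)$ for $\lambda\in[1,T+1]$.

*Proof.* Apply Lemma B.2 to an exact solution for (5), with $\pi_{jl}=(1-\zeta_j^\top v)/K$. Its hypotheses hold by Lemma B.3.

Let $Z$ have columns $\zeta_j$, and let $P$ have columns $\sum_l\pi_{jl}e_{jl}$. Then
$$X^\top X-I=\begin{pmatrix}0&P\\P^\top&P^\top P+Z^\top Z-I\end{pmatrix}.$$
The columns of $P$ are orthogonal, so $\|P\|_{\rm op}\le0.51\delta$. Also $\|Z^\top Z-I\|_{\rm op}\le0.03\delta$. The displayed matrix therefore has norm at most $\delta$. In particular, $X$ has full column rank and the path is unique. ∎

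### B.3 The Clock

For $t\in[0,1]$, let $\mathrm{bit}_i(t)$ be the $i$-th binary digit of $t$. Define
$$B_i(t)=\int_0^t\mathrm{bit}_i(s)\,ds,\qquad D_i(t)=t-2B_{i+1}(t)=\operatorname{dist}(t,2^{-i}\mathbb Z).$$

**Lemma B.5.** On $[0,1]$ we have $B_1=R[t-\frac12]$ and
$$2B_{i+1}=R[3B_i-t]+R[2t-3B_i-2^{-i}].$$

*Proof.* Put $h=2^{-i}$ and consider periods of length $2h$.

The first argument starts each period at its running maximum. It falls with slope $-1$ for time $h$ and then rises with slope $2$ for time $h$. Its running maximum therefore grows, with slope $2$, exactly in the last quarter.

The second argument starts each period a distance $h$ below the current value of its gate. It rises with slope $2$ for time $h$ and then falls by $h$. Its gate grows, with slope $2$, exactly in the second quarter.

The union of these two quarters is the set where $\mathrm{bit}_{i+1}=1$. ∎

**Proof of Theorem 4.1.** Lemma B.5 gives a circuit with $q=2m+1$ gates in which $D_m=t-G_{q-1}-G_q$. Apply Lemma B.4 with $T=1$ and $\varepsilon<2^{-m-3}$.

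The function $t-H_{q-1}-H_q$ is affine in $(\lambda,\beta)$ and lies within $2\varepsilon$ of $D_m$. Its values at the multiples of $2^{-m-1}$ therefore rise and fall alternately, $2^{m+1}$ times in total. The path has at least that many pieces. ∎

## Appendix C. Missing Proof of Theorem 5.2

The upper bound is Proposition 3.2. For the lower bounds, fix a one-tape Turing machine with alphabet $\{0,1\}$, blank symbol $0$, suitably encoded inputs and absorbing halting states.

### C.1 Computation by Cyclic Projections

**Lemma C.1.** There are vectors $\nu_1,\dots,\nu_N$, each with one or two nonzero entries equal to $\pm1$, and a coordinate vector $z$ in their span, all depending only on the machine, with the following property.

From an input one can compute a rational vector $w_0$ in polynomial time. Start from any positive multiple of $w_0$ and project cyclically onto the half-spaces $\{w:\nu_k^\top w\le0\}$. If the machine accepts within $\ell\ge1$ steps, then $z^\top w>0$ after $\ell$ cycles. Otherwise $z^\top w=0$ throughout those cycles.

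*Proof.* Projecting with $\nu$ and then with $-\nu$ is the projection onto $\nu^\perp$. Treat the coordinates as registers, with one additional scratch coordinate $s$. The following operations are available.

- To clear register $i$, project onto $e_i^\perp$.
- To halve register $i$, clear $s$, project onto $(e_i-e_s)^\perp$, and clear $s$ again.
- To replace $w_i$ by $(w_i)_+$, use the half-space with normal $-e_i$.
- To copy register $i$ to $j$, clear $j$, project onto $(e_i-e_j)^\perp$, and halve all other registers.
- To replace $(w_i,w_j)$ by $(w_i\pm w_j,0)$, project onto $(e_i\mp e_j)^\perp$, clear $j$, and halve all other registers.

The last two produce the intended vector multiplied by $1/2$. Every operation is positively homogeneous. So any straight-line program built from them is executed exactly, up to a common positive factor. We keep the constant $1$ in one register, which gives all affine maps with dyadic coefficients.

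Store the tape as two stacks, encoding $(a_1,a_2,\dots)$ by $S=\sum_l2a_l4^{-l}\in[0,2/3]$. The stack operations are
$$\mathrm{top}(S)=(4S-1)_+-(4S-2)_+,\qquad \mathrm{pop}(S)=4S-2\,\mathrm{top}(S),\qquad \mathrm{push}(a,S)=\tfrac14(S+2a).$$
Store the machine state by indicator registers.

For $I\in\{0,1\}$ and $S\in[0,1]$ we have $IS=(I+S-1)_+$. We can thus compute the indicator of each pair of state and scanned symbol, multiply it by the successor configuration for that pair, and sum. One machine step is therefore a fixed straight-line program, which ends by copying the new configuration into the original registers.

Let $e_{\rm acc}$ be the coordinate vector of the accepting state. Take a fresh coordinate $z$ and end the cycle with the normal $e_{\rm acc}-z$. This projection does nothing until the machine accepts. It then makes $z^\top w$ positive, and no projection ever decreases $z^\top w$. Since $e_{\rm acc}$ occurs as a normal in a clearing operation, $z$ lies in the span of the normals. ∎

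### C.2 Driving the Projections Exactly

We construct a cone process on $[0,1]$ that performs $2^m$ cycles. Put $h=2^{-m}$ and $\omega=h/(6N)$. For $1\le k\le N$ and $0\le l<2^m$, let $I_{kl}$ be the window of radius $\omega$ centered at
$$t_{kl}=(l+\tfrac12)h+3(k-1)\omega.$$
These windows are disjoint, lie in $(0,1)$, and occur in the order of the cyclic projections.

Let $\tau_k(t)=(t-3(k-1)\omega)_+$, which is a single gate. Since $R[f\circ\tau_k]=R[f]\circ\tau_k$, Lemma B.5 computes $D_m\circ\tau_k$. Add a gate, with index $j(k)$, whose argument is
$$f_{j(k)}(t)=t-\frac2\omega\Big(\frac h2-D_m(\tau_k(t))\Big).$$

Outside the windows $I_{kl}$ of this gate, its argument is at most $-1$. Inside $I_{kl}$, the argument has maximum $t_{kl}$. Consequently:

- $G_{j(k)}-f_{j(k)}\ge1$ outside these windows;
- $G_{j(k)}$ increases by at least $h/2$ within each of them.

The whole circuit has $q=N(2m+3)$ gates. Form the data (5) with $\varepsilon$ as in Lemma B.3 and $\varepsilon\le h/8$.

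Adjoin the register space as an orthogonal summand, with zero drift and initial value $w_0$ scaled so that $\|w_0\|\le\varepsilon^{q+2}/2$. Add the normals $\zeta_{j(k)}+\nu_k$, with multipliers $\chi_k$. If $s_k$ is the slack of $\zeta_{j(k)}$, the new constraint is $\nu_k^\top w\le s_k$. It holds initially because $s_k(0)\ge\varepsilon^q$.

**Lemma C.2.** In any solution, $w$ is constant outside the windows. During $I_{kl}$ it moves along a segment to its projection onto $\{\nu_k^\top w\le0\}$.

*Proof.* We have $\dot w=-\sum_k\dot\chi_k\nu_k$, and $\chi_k$ increases only when $\nu_k^\top w=s_k\ge0$. Hence $\|w\|$ is nonincreasing, and $\chi_k$ increases only when $s_k\le\varepsilon^{q+2}$.

In the circuit coordinates, the total multiplier of $\zeta_{j(k)}$ is $\xi_{j(k)}+\chi_k$. Lemma B.3 therefore applies to these total multipliers. Outside the windows of gate $j(k)$, it gives
$$s_k\ge\varepsilon^q(1-\varepsilon)>\varepsilon^{q+2},$$
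so $\chi_k$ is constant there.

During $I_{kl}$, the vector $w$ thus moves only in the direction $-\nu_k$, and only while $\nu_k^\top w\ge0$. It cannot pass its projection. In particular, $\chi_k$ increases by at most $\|w_0\|$ in this window.

By Lemma B.3, the total multiplier increases by at least $\varepsilon^q(h/2-2\varepsilon)>\|w_0\|$. So $\xi_{j(k)}$ itself increases, which forces $s_k=0$ at some time in the window. At that time $\nu_k^\top w\le0$, so $w$ has reached its projection. ∎

### C.3 A Design with Unit-Norm Columns

Now let $\zeta_j$ range over all $q+N$ normals, and take the solution from Lemma B.1. Scale the starting point and drift by a factor $2^{-\rm poly}$ so that, with $\gamma_j=\zeta_j^\top v$,
$$|\gamma_j|\le\tfrac12,\qquad |\zeta_j^\top u|\le1,\qquad \dot\xi_j\le\frac1{\|\zeta_j\|^2+4}.$$

Replace $\zeta_j$ by $\alpha_j\zeta_j$ and use Lemma B.2 with $K=2$ and $T=1$, where
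$$\alpha_j=\frac{2(1+\gamma_j)}{\|\zeta_j\|^2+(1+\gamma_j)^2+1},\qquad (\pi_{j1},\pi_{j2})=\big(1-\alpha_j(1+\gamma_j),\ \alpha_j\big).$$
Direct calculation gives $\pi_{j1}+\pi_{j2}=1-\alpha_j\gamma_j$ and $\|x_j\|=1$. Also $(\|\zeta_j\|^2+4)^{-1}\le\alpha_j\le1$, so the hypotheses of the lemma hold.

We obtain an instance $(X,y)$ with $\lambda_0=2$ and $O(m)$ unit-norm columns. Their span contains every $\nu_k$, and hence $z$. Since $z\perp v$, Lemmas C.1 and C.2 give the following dichotomy.

- If the machine accepts within $2^m$ steps, then $z^\top r(\lambda)>0$ for some $\lambda>1$.
- Otherwise $z^\top r(\lambda)=0$ for all $\lambda\in[1,2]$.

### C.4 Recording the Answer

Let $L=2^{\rm poly}$ be an upper bound on $\sqrt p/\sigma$ for this design. Because $z$ is a unit vector in its column space, every vector $r$ satisfies $|z^\top r|\le L\|X^\top r\|_\infty$. By Proposition 3.2, $z^\top r(\lambda)$ is $L$-Lipschitz.

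Using the rational parametrization of the circle, choose rationals $\mu\in[0.6,0.7]$ and $0<\eta\le1/(20L)$ with $\mu^2+\eta^2=0.49$. Add four new rows, with coordinate vectors $e'_1,\dots,e'_4$ and labels $2,\,2,\,1,\,-1/(10\mu)$. Add these four vectors as columns, together with the unit vector
$$x_*=\tfrac12e'_1+\tfrac12e'_2+\tfrac1{10}e'_3+\mu e'_4+\eta z.$$

Without $x_*$ the enlarged design is block diagonal. Along its path, the correlation of $x_*$ would be

$$c_*=\lambda+\Delta(\lambda)+\eta z^\top r(\lambda),\qquad \Delta(\lambda)=\tfrac1{10}\min(1,\lambda)-\min\big(\mu\lambda,\tfrac1{10}\big). \tag{6}$$

Here $\Delta=0$ for $\lambda\ge1$. For $0<\lambda<1$,
$$-0.6\lambda\le\Delta(\lambda)\le-\tfrac1{10}\min(\lambda,1-\lambda).$$

**The machine does not accept.** Then (6) equals $\lambda$ on $[1,2]$. On $(0,1)$ we have $|\eta z^\top r|\le\frac1{20}\min(\lambda,1-\lambda)$, so $0<c_*<\lambda$. Setting $\beta_*\equiv0$ therefore gives a path of the full design.

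Every other path has the same residual. For $\lambda>1$ the column $e'_3$ is not tight, so the residual in its row is $1-\beta_*/10$. This forces $\beta_*=0$. For $\lambda<1$ the column $x_*$ is not tight, so $\beta_*$ remains zero.

**The machine accepts.** Take any path of the full design, and let $c'_i$ be the correlation of $e'_i$. The constraints on the other columns imply
$$\big|c_*-\tfrac12(c'_1+c'_2)\big|\le0.85\lambda.$$

If $c'_1+c'_2<0$, none of $e'_1,e'_2,x_*$ has correlation $+\lambda$. The sum then cannot fall as $\lambda$ decreases. Since it starts positive, it is always nonnegative. Thus $c_*>-\lambda$ throughout, and $\beta_*$ never falls as $\lambda$ decreases.

If $\beta_*(1)=0$, then $\beta_*$ vanishes on $[1,2]$. Uniqueness of the residual gives (6) on that interval, so $c_*>\lambda$ somewhere, a contradiction. Hence $\beta_*(0)\ge\beta_*(1)>0$.

Replacing $y$ by its projection onto the final column space changes no correlation, so we may assume that $y$ lies in that space.

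**Completing the reduction.** The construction takes time polynomial in $m$ and the input length, and it has $p=O(m)$. Every language in EXP is decided by such a machine within $2^m$ steps for some polynomial $m$. This proves EXP-hardness.

For the quantitative bound, take a language decidable in time $2^{O(k)}$ but not in time $O(2^k)$. We may take $m=O(k)$, so $p\le Ck$ for a constant $C$. An algorithm running in time $2^{p/(2C)}\,\mathrm{poly}$ would decide this language in time $2^{k/2}\,\mathrm{poly}(k)$, which is impossible. ∎

## Appendix D. Missing Proof of Theorem 6.1

### D.1 Polynomial Space

Let $\Psi(r)=\|X^\top r\|_\infty$ and $a=\max_j\|x_j\|$. Index the homotopy path by $\ell_1$ arc length and keep it constant after it ends. This is a solution of (1), and it ends by time $T_0=p\lambda_0/\sigma^2$. Write $r(t)$ for its residual and $g=-\dot r$. Then $g^\top r=\Psi(r)$, and $g^\top r'\le\Psi(r')$ for every $r'$.

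Let $\bar r(t)$ linearly interpolate the residuals of the discrete algorithm with step $\eta$, and put $\bar g=-\dot{\bar r}$. Then $\bar g^\top r'\le\Psi(r')$ for every $r'$, and $\bar g^\top\bar r\ge\Psi(\bar r)-2a^2\eta$. Therefore
$$\frac{\mathrm d}{\mathrm dt}\,\tfrac12\|\bar r-r\|^2=-(\bar g-g)^\top(\bar r-r)\le2a^2\eta.$$
Up to time $T_0+\eta$, the residual error is at most $E=2a\sqrt{\eta(T_0+\eta)}$.

Among these iterates, return one whose level is closest to $\lambda$. At the corresponding time, the level of the flow is within $2aE+a^2\eta$ of $\lambda$. By Proposition 3.2, the coefficient error is at most
$$\frac E\sigma+\frac{\sqrt p}{\sigma^2}\,(2aE+a^2\eta).$$
A step $\eta=2^{-\rm poly}$ makes this at most $2^{-k}$. Every coefficient is an integer multiple of $\eta$ with polynomially many bits, so the computation uses polynomial space.

### D.2 Evaluating a Quantified Formula

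**Lemma D.1.** From a quantified 3-CNF formula one can construct, in polynomial time, a circuit with dyadic coefficients whose last gate has $b_q=1$ and $\theta_{qi}\le0$. On $[0,20]$, this gate equals $(t-1)_+$ if the formula is true and $0$ if it is false.

*Proof.* Let the formula have $m$ variables, numbered from the outermost quantifier, and $Q$ clauses. By repeating clauses, assume $Q$ is a power of two.

Regard the formula as a game whose payoff is the fraction of violated clauses. The universal player maximizes and the existential player minimizes. The value is $0$ for a true formula and at least $1/Q$ for a false one.

We construct functions $g_m,\dots,g_0$, each affine in $t$ and the gates, with the following invariant. We have $g_i(0)\in[0,1]$, and for $1\le s\le2^i$ the number $g_i(s2^{-i})$ is the value of the game after the first $i$ variables are set to the binary digits of $s-1$.

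*Clauses.* For a clause $C$, let $v_C(t)\le1$ be one minus the number of its literals satisfied by $(\mathrm{bit}_1(t),\dots,\mathrm{bit}_m(t))$. The function
$$f_C(t)=2\big(t-B_{m+1}(t)\big)-\int_0^tv_C(s)\,ds$$
is affine in $t$ and the $B_i$.

On each dyadic interval of length $2^{-m}$, its slope is $2-v_C\ge1$ in the first half and $-v_C$ in the second. By induction, the gap $R[f_C]-f_C$ closes during the first half and equals $2^{-m-1}(v_C)_+$ at the right endpoint. Hence
$$g_m=\frac{2^{m+1}}Q\sum_C\big(R[f_C]-f_C\big)$$
satisfies the invariant.

*Quantifiers.* Let $S_i=2^i(t-B_i)$, so that $S_i(s2^{-i})=\lceil s/2\rceil$. Let $g$ take values in $[0,1]$ on the grid $2^{-i}\mathbb Z\cap[0,1]$. For an integer $\Lambda$ at least the Lipschitz constant of $g+S_i$ on $[0,1]$, define
$$\mathcal M_ig=R[g+S_i-\Lambda D_i]-S_i.$$

At any time, the argument of $R$ is at most its value at the nearest grid point. So a maximum taken up to a grid point is attained on the grid. The staircase $S_i$ makes the last two grid points dominate all earlier ones, and for $s\ge1$,
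$$(\mathcal M_ig)(2s\,2^{-i})=\max\big\{g((2s-1)2^{-i}),\ g(2s\,2^{-i})\big\}.$$
Also $(\mathcal M_ig)(0)=g(0)$.

Set $g_{i-1}=\mathcal M_ig_i$ for a universal quantifier and $g_{i-1}=1-\mathcal M_i(1-g_i)$ for an existential one. This preserves the invariant. Each step at most doubles the Lipschitz bound and adds $O(2^m)$, so all coefficients have polynomial bit length.

*Output.* Extend all gates to $[0,20]$ by their defining formulas. Let $\Lambda=2^{\rm poly}\ge1$ bound the Lipschitz constant of $g_0$ there. One gate suffices to form $|t-1|=2R[t-1]-(t-1)$. Put
$$G_{q-1}=R\big[g_0-\Lambda|t-1|\big],\qquad G_q=R\big[t-1-20Q\,G_{q-1}\big].$$
The first argument has maximum $g_0(1)$, attained at $t=1$. Thus $G_{q-1}\equiv0$ for a true formula, while $G_{q-1}\ge1/Q$ on $[1,20]$ for a false one. The claim about $G_q$ follows. ∎

Apply Lemma B.4 to this circuit with $T=20$. At $\lambda=1$, the coefficient of $x_q$ is at least $18\varepsilon^q$ for a true formula and at most $\varepsilon^q$ for a false one. We may take $\varepsilon^q=2^{-\rm poly}$, so polynomially many bits of accuracy decide the formula. This proves Theorem 6.1. ∎

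## Appendix E. Missing Proof of Theorem 6.2

### E.1 Amplifying the Last Gate

Take the circuit of Lemma D.1 and an exact solution for (5), with $T=20$ and $\varepsilon$ a power of two. Multiply $u_0$ and $v$ by a small power of two $\kappa$, and multiply $\zeta_q$ by $\frac54\kappa\varepsilon^q$.

The last multiplier becomes $\xi_q=0.8H_q$, and the others are multiplied by $\kappa$. Lemma B.3 gives $\|\dot u-v\|\le\kappa/4$. Since $v-u_0=-\kappa(e_{\rm t}+e_{\rm c})$, we obtain

$$\sum_j\dot\xi_j\le0.9,\qquad \|u\|\le30\kappa,\qquad (v-u_0)^\top u_0=-3\kappa^2,\qquad (v-u_0)^\top\dot u<0. \tag{7}$$

All entries of $u_0$, $v$ and the $\zeta_j$ lie in $[-1,1]$ and are multiples of $2^{-L}$ for some $L$. Set $n=(q+2)(L+1)+2$. Because $L$ grows only linearly in $\log(1/\kappa)$, we can arrange $\kappa\le10^{-6}/n$ with $n$ polynomial in the size of the formula.

### E.2 An Integer Design

Use two rows $a,b$ and rows $(i,l)$, where $i$ ranges over the $q+2$ coordinates of the cone process and $0\le l\le L$.

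For each vector $z\in\{u_0,v,\zeta_1,\dots,\zeta_q\}$, let $\hat z$ be its vector of signed binary digits. Thus $\hat z_{il}\in\{0,\pm1\}$ and $z_i=\sum_l2^{-l}\hat z_{il}$. Put $\Omega=\sum_{l=0}^L4^{-l}$ and define the linear map $(Uu)_{il}=2^{-l}u_i/\Omega$. Then
$$\hat z^\top Uu=z^\top u/\Omega=(Uz)^\top Uu.$$
So $Uz$ is the orthogonal projection of $\hat z$ onto the range of $U$.

Within the rows $(i,l)$, the complement of that range is spanned by the vectors $h=e_{i,l-1}-2e_{i,l}$. The triangle inequality gives $\|\sum_h\mu_hh\|\ge\|\mu\|$. Consequently,

$$\hat z-Uz=\sum_h\mu_hh\quad\text{with}\quad\|\mu\|_1\le n. \tag{8}$$

Let $M=20n$ and $y=20e_a+e_b$. The design has three families of integer columns.

- **Loading columns:** $x'=e_a+e_b-\hat u_0$ and all $x'\pm Mh$.
- **Computing columns:** $x_0=e_a-\hat v$, all $x_0\pm Mh$, and $x_j=x_0+\hat\zeta_j$ for $1\le j\le q$.
- **Finishing columns:** every coordinate vector except $e_a$.

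We exhibit a solution of (1). It suffices to check that $-\dot r$ is a convex combination of columns whose correlation is $\|X^\top r\|_\infty$.

**Loading phase.** For $0\le t\le t_1:=(1+3\kappa^2/\Omega)^{-1}$, let
$$r(t)=(20-t)e_a+(1-t)e_b+tUu_0.$$
By (8), $-\dot r=x'+(\hat u_0-Uu_0)$ is a convex combination of loading columns. They all have the same correlation, because $h^\top r=0$.

By (7), this correlation exceeds that of $x_0$ by $1-t/t_1\ge0$. Every computing column has positive correlation at most that of $x_0$, since $\zeta_j^\top u_0\le0$. The finishing columns have absolute correlation at most $1$. So this is a solution of (1).

**Computing phase.** Put $\tilde u(t)=t_1u(t/t_1-1)$ and $\tilde\xi(t)=t_1\xi(t/t_1-1)$. These solve the cone process started from $t_1u_0$ at time $t_1$. For $t_1\le t\le t_2:=20-1/(100n)$, let
$$r(t)=(20-t)e_a+(1-t_1)e_b+U\tilde u(t).$$
Then
$$-\dot r=x_0+\sum_j\dot{\tilde\xi}_j\hat\zeta_j+\Big[(\hat v-Uv)-\sum_j\dot{\tilde\xi}_j(\hat\zeta_j-U\zeta_j)\Big].$$

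Give $x_j$ the weight $\dot{\tilde\xi}_j$. By (7) and (8), the bracket is produced by the columns $x_0\pm Mh$ with total weight at most $1.9n/M<0.1$. The remaining weight is nonnegative and goes to $x_0$.

Let $\rho=x_0^\top r$. The correlations are as follows.

- Each $x_0\pm Mh$ has correlation $\rho$.
- Each $x_j$ has correlation $\rho+\zeta_j^\top\tilde u/\Omega\le\rho$, with equality whenever it is used.
- The loading columns have correlation $\rho+1-t_1+(v-u_0)^\top\tilde u/\Omega$. The excess over $\rho$ is zero at $t_1$ and then decreases, by (7).

All these correlations lie within $200\kappa$ of $20-t\ge1/(100n)$, so they are positive. The finishing columns have absolute correlation at most $30\kappa<\rho$. This verifies (1) up to time $t_2$.

**Every path.** By Proposition 3.2, every path has the above residual down to the level $\lambda_2=\rho(t_2)\le1/(80n)$. Until then it can only increase coefficients of loading and computing columns.

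All those columns have entry $1$ in row $a$. Their coefficients at $\lambda_2$ therefore sum to $t_2$. Among them, only $x_q$ is not orthogonal to $Ue_q$. Its coefficient is thus determined by the residual and equals
$$\tilde\xi_q(t_2)=0.8\,t_1H_q(t_2/t_1-1).$$
By Lemmas B.3 and D.1, this is at least $14.3$ for a true formula and at most $\varepsilon$ for a false one.

**Finishing phase.** At any level $\lambda$, the finishing columns bound every residual entry except $r_a$ by $\lambda$. Since $\hat v$ is a coordinate vector, the constraint on $x_0$ gives $|r_a|\le2\lambda$. Hence $r\to0$, and Proposition 3.2 gives $\|d\|_1\le4n$. The remaining $\ell_1$ arc length is at most $4n\lambda_2\le0.05$.

Let $x$ be $+1$ in the position of $x_q$ and $-1$ elsewhere. Every path has total arc length at most $20.05$, and

$$x^\top\beta(0)\ge8.5\ \text{ if the formula is true},\qquad x^\top\beta(0)\le-19\ \text{ if it is false}. \tag{9}$$

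### E.3 Passing to Boolean Features

All entries of the integer design lie in $[-M',M']$, where $M'=2M+1$. Replace each row by a block of $2M'$ rows with the same label. Replace an entry $k$ by a block of $M'+k$ ones and $M'-k$ minus ones. Finally, replace each column by the $2M'$ columns obtained by shifting all of its blocks cyclically by the same amount.

A path of the integer design lifts to the Boolean design by giving each copy of column $j$ the coefficient $\beta_j/2$. The residual is then constant on each block and equals the old residual there. Each copy has correlation $2c_j$, so the lift is a path at twice the old level.

By uniqueness, every path of the Boolean design has this residual. At any given time, the copies of a column can therefore move only with a common sign. Summing their coefficients and dividing by $M'$ gives a path of the integer design, as one sees by averaging the fitted values over each block.

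Extend the test point by repeating each entry over the copies. The prediction and the arc length are then both $M'$ times their old values. Since $\|\beta(0)\|_1$ is at most the arc length and $8.5/20.05>1/3$, equation (9) gives the stated margins.

Finally, append the negative of every row together with the negative of its label. This centers the columns and only rescales the level. The residual sums to zero, so a constant column would never be selected. The labels lie in $\{0,\pm1,\pm20\}$, and the construction has polynomial size. ∎
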